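# A Short Proof of Asymptotic Normality for Subsampled Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal subsampling method of Yao and Wang (2019) for softmax regression rests on one limit theorem: given the full data, the weighted estimator from a subsample drawn with replacement is asymptotically normal around the full data estimator. We give a short, self-contained proof under their conditions, namely independent observations from a softmax model of fixed dimension, a nonsingular limiting information matrix, and moment bounds on the covariates and subsampling probabilities. The two sample sizes may grow at any relative rate. Checking the sign of the score on one sphere yields existence, consistency and the linear expansion together. The only limit theorem about distributions that we need beyond Slutsky's lemma is Lyapunov's. We also bound the inverse of the asymptotic covariance matrix, which the original proof uses without justification.

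**Keywords** Asymptotic normality · Concavity · Softmax regression · Subsampling

## 1 Introduction

When a dataset is too large for repeated likelihood evaluations, a model can be fitted to a weighted random subsample. The accuracy of the fit depends on the subsampling probabilities. These are usually chosen to minimize an asymptotic variance, so the method depends on a central limit theorem that allows the probabilities to depend on the data.

Wang et al (2018) obtained such a theorem for logistic regression. Yao and Wang (2019) treated softmax regression, and Ai et al (2021) treated generalized linear models. Wang et al (2022) considered general concave criteria, assuming that all probabilities are at least of the uniform order. Ye et al (2025) studied Poisson subsampling for multinomial logistic models. The usual proof establishes consistency and then expands the score equation. The shortest alternative known to us is the convexity method of Hjort and Pollard (2011), which Wang and Ma (2021) applied to subsampled quantile regression. Kuchibhotla (2018) derived expansions of smooth M-estimators from Banach's fixed point theorem.

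This paper proves Theorem 1 of Yao and Wang (2019) with none of these tools. For a subsample of size $n$, we look at the ball of radius $n^{-1/3}$ around the full data estimator. On this ball the subsample score is affine up to an error of order $n^{-2/3}$. On the boundary it points inward, so the maximizer lies inside, where the affine approximation determines it to the required accuracy. Locating a root by a sign condition on a sphere is a classical idea (Aitchison and Silvey, 1958; Ortega and Rheinboldt, 1970; Portnoy, 1984), and Fahrmeir and Kaufmann (1985) used a related argument for concave log-likelihoods. Our contribution is to arrange it so that one elementary lemma carries the whole proof, including a covariance bound that is missing from the original.

Section 2 states the results, Section 3 compares the proof with earlier ones, and Section 4 concludes. All proofs are in the appendix.

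## 2 Model setup and main results

Fix $K$ and $d$. The full data $\mathcal D_N=\{(\mathbf x_i,y_i)\}_{i=1}^N$ are independent observations with $\mathbf x_i\in\mathbb R^d$ and $y_i\in\{c_0,\dots,c_K\}$, and they satisfy

$$
\mathbb P(y_i=c_k\mid \mathbf x_i)=p_k(\mathbf x_i,\boldsymbol\beta^\circ),\qquad 
p_k(\mathbf x,\boldsymbol\beta)=\frac{e^{\mathbf x^\top\boldsymbol\beta_k}}{\sum_{l=0}^K e^{\mathbf x^\top\boldsymbol\beta_l}}. \tag{1}
$$

Here $\boldsymbol\beta_0=\mathbf 0$, $\boldsymbol\beta=(\boldsymbol\beta_1^\top,\dots,\boldsymbol\beta_K^\top)^\top\in\mathbb R^{Kd}$, and $\boldsymbol\beta^\circ$ is the true value.

Let $\mathbf y_i$ and $\mathbf p_i(\boldsymbol\beta)$ be the vectors with entries $I(y_i=c_k)$ and $p_k(\mathbf x_i,\boldsymbol\beta)$, $k=1,\dots,K$. Put $\mathbf s_i=\mathbf y_i-\mathbf p_i$ and $\boldsymbol\phi_i=\operatorname{diag}(\mathbf p_i)-\mathbf p_i\mathbf p_i^\top$. The log-likelihood $t_i(\boldsymbol\beta)$ of observation $i$ has gradient $\mathbf g_i$ and Hessian $-\mathbf H_i$, where

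$$
\mathbf g_i(\boldsymbol\beta)=\mathbf s_i(\boldsymbol\beta)\otimes\mathbf x_i,\qquad 
\mathbf H_i(\boldsymbol\beta)=\boldsymbol\phi_i(\boldsymbol\beta)\otimes(\mathbf x_i\mathbf x_i^\top).
$$

Since $\boldsymbol\phi_i$ is a covariance matrix, $t_i$ is concave.

Let $\pi_1,\dots,\pi_N$ be positive probabilities that sum to one and may depend on $\mathcal D_N$. Given $\mathcal D_N$, draw indices $I_1,\dots,I_n$ independently with these probabilities. The estimators $\hat{\boldsymbol\beta}_{\rm full}$ and $\hat{\boldsymbol\beta}_{\rm sub}$ maximize, respectively,

$$
\ell_f(\boldsymbol\beta)=\frac1N\sum_{i=1}^N t_i(\boldsymbol\beta)
\qquad\text{and}\qquad
\ell_s^*(\boldsymbol\beta)=\frac1n\sum_{j=1}^n\frac{t_{I_j}(\boldsymbol\beta)}{N\pi_{I_j}}. \tag{2}
$$

We maximize over $\mathbb R^{Kd}$. Yao and Wang (2019) place the parameter in a compact set, but they also set the gradient to zero at both estimators, which by concavity makes them unrestricted maximizers. Remark 3 covers restricted maximization.

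Write $\hat{\mathbf g}_i=\mathbf g_i(\hat{\boldsymbol\beta}_{\rm full})$, $\hat{\mathbf H}_i=\mathbf H_i(\hat{\boldsymbol\beta}_{\rm full})$, and

$$
\mathbf M_N=\frac1N\sum_{i=1}^N\hat{\mathbf H}_i,\qquad
\mathbf V_{Nc}=\frac1{N^2}\sum_{i=1}^N\frac{\hat{\mathbf g}_i\hat{\mathbf g}_i^\top}{\pi_i},\qquad
\mathbf V_N=\mathbf M_N^{-1}\mathbf V_{Nc}\mathbf M_N^{-1}. \tag{3}
$$

The two assumptions below are those of Yao and Wang (2019). The first presupposes that $\hat{\boldsymbol\beta}_{\rm full}$ exists with probability tending to one. Any quantity may be assigned an arbitrary value where it is undefined.

**Assumption 1** *The matrix $\mathbf M_N$ has a positive definite limit in probability, and $\tau_N=N^{-1}\sum_{i}\|\mathbf x_i\|^3$ is $O_P(1)$.*

**Assumption 2** *The sums $N^{-2}\sum_i\pi_i^{-1}\|\mathbf x_i\|^k$ with $k=2,4$ are $O_P(1)$. So is $N^{-2-\delta}\sum_i\pi_i^{-1-\delta}\|\mathbf x_i\|^{2+\delta}$ for some $\delta>0$.*

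**Theorem 1** (Yao and Wang, 2019) *Suppose that model (1) and Assumptions 1 and 2 hold, and let $n,N\to\infty$ at any relative rate. With probability tending to one, $\ell_s^*$ has a maximizer and $\mathbf V_N$ is invertible. For every $\epsilon>0$, $\mathbb P(\|\hat{\boldsymbol\beta}_{\rm sub}-\hat{\boldsymbol\beta}_{\rm full}\|>\epsilon\mid\mathcal D_N)\to0$ in probability. Moreover,*

$$
\sup_{\mathbf t\in\mathbb R^{Kd}}\Big|\mathbb P\big\{\sqrt n\,\mathbf V_N^{-1/2}(\hat{\boldsymbol\beta}_{\rm sub}-\hat{\boldsymbol\beta}_{\rm full})\le\mathbf t\,\big|\,\mathcal D_N\big\}-\Phi(\mathbf t)\Big|\to0 \tag{4}
$$

*in probability, where $\Phi$ is the distribution function of $\mathbb N(\mathbf 0,\mathbf I)$.*

The following remarks are not used in the proof. They are verified at the end of the appendix.

*Remark 1* Standardizing by $\mathbf V_N^{-1/2}$ requires $\mathbf V_N^{-1}=O_P(1)$, whereas the original proof checks only $\mathbf V_N=O_P(1)$. We derive the missing bound from model (1) and Assumption 1. The model is needed here: there are deterministic datasets that satisfy both assumptions and violate (4).

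*Remark 2* Theorem 1 remains true if Assumption 2 is reduced to its last sentence. In particular, model (1) and Assumption 1 suffice for uniform subsampling.

*Remark 3* Theorem 1 also holds if both maximizations are restricted to a fixed compact set with $\boldsymbol\beta^\circ$ in its interior.

For completeness we record the optimal probabilities. The original Cauchy–Schwarz argument for them needs no simplification.

**Theorem 2** (Yao and Wang, 2019) *If $\mathbf M_N$ is invertible and no $\mathbf x_i$ is zero, then $\operatorname{tr}(\mathbf V_N)$ is minimized by $\pi_i\propto\|\mathbf M_N^{-1}\hat{\mathbf g}_i\|$, and $\operatorname{tr}(\mathbf V_{Nc})$ is minimized by $\pi_i\propto\|\mathbf s_i(\hat{\boldsymbol\beta}_{\rm full})\|\,\|\mathbf x_i\|$.*

## 3 Comparison with earlier proofs

Our proof has three steps: a linear expansion, the bound of Remark 1, and the central limit theorem. Each of the routes below also needs the last two steps, so the comparison concerns the first.

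Yao and Wang (2019) reach the expansion in five stages. They bound the variance of the subsample log-likelihood, deduce consistency from an argmax theorem on a compact set, and list the third derivatives to control a Taylor remainder. They then improve consistency to the rate $n^{-1/2}$, and finally compare the inverse of the subsample Hessian with $\mathbf M_N^{-1}$. We never bound the log-likelihood, compute a third derivative, or invert the subsample Hessian. Consistency is a by-product, and there is no separate argument for the rate.

The Basic Corollary of Hjort and Pollard (2011) also avoids a separate consistency step. Applied here, it would take the same three moment bounds that we use, and then pass the remaining work to two lemmas. One upgrades pointwise convergence of random convex functions to locally uniform convergence. The other compares two minimizers through function values on a ball with a random center. We need no counterpart of the first lemma, because our error bound is uniform from the start. The second is replaced by a one-line inequality for the gradient on a sphere whose center and radius are fixed given the data.

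The inequalities of Kuchibhotla (2018) are deterministic, as our lemma is, and they apply beyond concave criteria. They obtain the root as the fixed point of a contraction. Here concavity supplies the root and no iteration is needed.

The saving comes from the choice of radius. Any $r$ with $n^{-1/2}\ll r\ll n^{-1/4}$ is large enough to enclose the estimator and small enough that the linearization error is $o_P(n^{-1/2})$. One estimate therefore serves for both localization and expansion.

## 4 Summary and future work

Under model (1) and Assumptions 1 and 2, we have proved conditional asymptotic normality of the subsample estimator from an elementary concavity lemma, moment inequalities and Lyapunov's theorem. The same lemma, applied to the full data, gives the covariance bound that justifies the standardization.

We have not treated the two-stage estimator of Yao and Wang (2019), whose probabilities depend on a pilot subsample, nor dimensions that grow with $n$. Because the lemma is deterministic and free of the dimension, it may be useful for both.

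## Appendix: Proofs

Norms are Euclidean for vectors and Frobenius for matrices, and $C$ denotes constants that depend only on $K$. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the subsample. By Markov's inequality, a nonnegative variable is $O_P(a)$ whenever a conditional expectation of it is $O_P(a)$. We abbreviate $\hat{\boldsymbol\beta}_{\rm full}$ to $\hat{\boldsymbol\beta}$.

The Jacobian of $\mathbf p_i$ with respect to $(\mathbf x_i^\top\boldsymbol\beta_k)_{k=1}^K$ is the bounded matrix $\boldsymbol\phi_i$, so $\mathbf p_i$ is $C\|\mathbf x_i\|$-Lipschitz in $\boldsymbol\beta$. Both $\boldsymbol\phi_i$ and $\mathbf s_i\mathbf s_i^\top$ are quadratic polynomials in $\mathbf p_i\in[0,1]^K$. Hence

$$
\|\mathbf g_i\|\le C\|\mathbf x_i\|,\quad \|\mathbf H_i\|\le C\|\mathbf x_i\|^2,\quad 
\mathbf H_i\text{ and }\mathbf g_i\mathbf g_i^\top\text{ are }C\|\mathbf x_i\|^3\text{-Lipschitz in }\boldsymbol\beta. \tag{5}
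$$

Integrating $\nabla\mathbf g_i=-\mathbf H_i$ along a segment gives

$$
\|\mathbf g_i(\hat{\boldsymbol\beta}+\mathbf h)-\hat{\mathbf g}_i+\hat{\mathbf H}_i\mathbf h\|\le C\|\mathbf x_i\|^3\|\mathbf h\|^2. \tag{6}
$$

**Lemma 1** *Let $f$ be concave and differentiable on $\mathbb R^{Kd}$, with $\nabla f(\mathbf 0)=\mathbf z$. Let $\mathbf M$ be symmetric with smallest eigenvalue $\lambda>0$. Suppose that, for some $r>0$ and $\Delta\ge0$ with $\|\mathbf z\|+\Delta<\lambda r$,*

$$
\|\nabla f(\mathbf h)-\mathbf z+\mathbf M\mathbf h\|\le\Delta\qquad\text{whenever }\|\mathbf h\|\le r. \tag{7}
$$

*Then $f$ has a maximizer, and every maximizer satisfies $\|\mathbf h\|<r$ and $\|\mathbf M\mathbf h-\mathbf z\|\le\Delta$.*

*Proof* If $\|\mathbf h\|=r$, then $\mathbf h^\top\nabla f(\mathbf h)\le r(\|\mathbf z\|+\Delta-\lambda r)<0$. By concavity, the slope of $f$ along each ray from the origin stays negative from distance $r$ onward. So the maximum over the closed ball is global, and every maximizer has $\|\mathbf h\|<r$. Now put $\nabla f(\mathbf h)=\mathbf 0$ in (7). ∎

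*Proof* (**Theorem 1**)

*Step 1: linear expansion.* For any $\mathbf a_1,\dots,\mathbf a_N$ determined by $\mathcal D_N$, let $\bar{\mathbf a}=N^{-1}\sum_i\mathbf a_i$ and $\mathbf a^*=n^{-1}\sum_j\mathbf a_{I_j}/(N\pi_{I_j})$. The draws are conditionally independent, so

$$
\mathbb E(\mathbf a^*\mid\mathcal D_N)=\bar{\mathbf a},\qquad
\mathbb E(\|\mathbf a^*-\bar{\mathbf a}\|^2\mid\mathcal D_N)\le\frac1{nN^2}\sum_{i=1}^N\frac{\|\mathbf a_i\|^2}{\pi_i}. \tag{8}
$$

Let $\mathbf z$, $\mathbf M^*$ and $\tau^*$ be the averages $\mathbf a^*$ formed from $\hat{\mathbf g}_i$, $\hat{\mathbf H}_i$ and $\|\mathbf x_i\|^3$. Since $\sum_i\hat{\mathbf g}_i=\mathbf 0$, (5), (8) and the assumptions give

$$
\mathbf z=O_P(n^{-1/2}),\qquad \mathbf M^*-\mathbf M_N=O_P(n^{-1/2}),\qquad \tau^*=O_P(1),
$$

where the last bound uses only the mean in (8).

Take $f(\mathbf h)=\ell_s^*(\hat{\boldsymbol\beta}+\mathbf h)$, $\mathbf M=\mathbf M_N$ and $r=n^{-1/3}$. Averaging (6) with the subsample weights shows that (7) holds with

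$$
\Delta=\|\mathbf M^*-\mathbf M_N\|\,r+C\tau^*r^2=O_P(n^{-2/3}).
$$

Thus $\|\mathbf z\|+\Delta=o_P(r)$. By Assumption 1, Lemma 1 applies with probability tending to one. On that event $\hat{\boldsymbol\beta}_{\rm sub}$ exists and lies within $n^{-1/3}$ of $\hat{\boldsymbol\beta}$, and therefore

$$
\sqrt n\,(\hat{\boldsymbol\beta}_{\rm sub}-\hat{\boldsymbol\beta})=\sqrt n\,\mathbf M_N^{-1}\mathbf z+o_P(1). \tag{9}
$$

The conditional probability of the complementary event, given $\mathcal D_N$, has mean tending to zero. This proves the consistency assertion.

*Step 2: $\mathbf V_N^{-1}=O_P(1)$.* Put $\mathbf D_i=\mathbf g_i\mathbf g_i^\top-\mathbf H_i$. Given the covariates, the $\mathbf y_i$ are independent with means $\mathbf p_i(\boldsymbol\beta^\circ)$ and covariances $\boldsymbol\phi_i(\boldsymbol\beta^\circ)$, so $\mathbf g_i(\boldsymbol\beta^\circ)$ and $\mathbf D_i(\boldsymbol\beta^\circ)$ have mean zero. Also $\sum_i\|\mathbf x_i\|^2\le N\tau_N^{2/3}$ and $\sum_i\|\mathbf x_i\|^4\le(N\tau_N)^{4/3}$. Chebyshev's inequality and (5) then give

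$$
\mathbf z^\circ:=\frac1N\sum_{i=1}^N\mathbf g_i(\boldsymbol\beta^\circ)=O_P(N^{-1/2}),\qquad
\frac1N\sum_{i=1}^N\mathbf D_i(\boldsymbol\beta^\circ)=O_P(N^{-1/3}). \tag{10}
$$

The concave function $f(\mathbf h)=\ell_f(\hat{\boldsymbol\beta}+\mathbf h)-\mathbf h^\top\mathbf z^\circ$ is stationary, hence maximal, at $\boldsymbol\beta^\circ-\hat{\boldsymbol\beta}$. By (6), it satisfies (7) with $\mathbf M=\mathbf M_N$, $\mathbf z=-\mathbf z^\circ$, $r=N^{-1/3}$ and $\Delta=C\tau_Nr^2$. Again $\|\mathbf z\|+\Delta=o_P(r)$, so Lemma 1 yields $\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ=o_P(1)$. With (5) and (10), this gives $N^{-1}\sum_i\mathbf D_i(\hat{\boldsymbol\beta})=o_P(1)$, that is,

$$
\boldsymbol\Omega_N:=\frac1N\sum_{i=1}^N\hat{\mathbf g}_i\hat{\mathbf g}_i^\top=\mathbf M_N+o_P(1).
$$

For a unit vector $\mathbf u$, put $b_i=|\mathbf u^\top\hat{\mathbf g}_i|\le C\|\mathbf x_i\|$. Hölder's inequality with exponents $4,4,2$ gives

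$$
\mathbf u^\top\boldsymbol\Omega_N\mathbf u
=\sum_{i=1}^N\Big(\frac{b_i^2}{N^2\pi_i}\Big)^{1/4}\pi_i^{1/4}\Big(\frac{b_i^3}{N}\Big)^{1/2}
\le(\mathbf u^\top\mathbf V_{Nc}\mathbf u)^{1/4}(C\tau_N)^{1/2}.
$$

Hence $\lambda_{\min}(\mathbf V_{Nc})\ge\lambda_{\min}(\boldsymbol\Omega_N)^4/(C\tau_N)^2$. By Assumption 1, $\mathbf V_N$ is invertible with probability tending to one, and $\mathbf V_N^{-1}=\mathbf M_N\mathbf V_{Nc}^{-1}\mathbf M_N=O_P(1)$.

*Step 3: normal limit.* We use Lyapunov's theorem in the following form (a case of Proposition 2.27 of van der Vaart, 1998). Suppose that, for each $n$, the vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ are i.i.d. with mean $\mathbf 0$ and covariance $\mathbf I$, and that $n^{-\delta/2}\mathbb E\|\boldsymbol\xi_1\|^{2+\delta}\to0$. Then $n^{-1/2}\sum_j\boldsymbol\xi_j$ converges in distribution to $\mathbb N(\mathbf 0,\mathbf I)$.

Take $\boldsymbol\xi_j=\mathbf V_N^{-1/2}\mathbf M_N^{-1}\hat{\mathbf g}_{I_j}/(N\pi_{I_j})$. Given $\mathcal D_N$, these vectors are i.i.d. with mean $\mathbf 0$ and covariance $\mathbf I$. By (9) and Step 2,

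$$
\sqrt n\,\mathbf V_N^{-1/2}(\hat{\boldsymbol\beta}_{\rm sub}-\hat{\boldsymbol\beta})=n^{-1/2}\sum_{j=1}^n\boldsymbol\xi_j+\mathbf R,\qquad\mathbf R=o_P(1).
$$

By Step 2 and Assumption 2,

$$
\mathbb E(\|\boldsymbol\xi_1\|^{2+\delta}\mid\mathcal D_N)\le
\big(C\|\mathbf V_N^{-1/2}\mathbf M_N^{-1}\|\big)^{2+\delta}\,\frac1{N^{2+\delta}}\sum_{i=1}^N\frac{\|\mathbf x_i\|^{2+\delta}}{\pi_i^{1+\delta}}=O_P(1).
$$

Therefore the quantity

$$
n^{-\delta/2}\,\mathbb E(\|\boldsymbol\xi_1\|^{2+\delta}\mid\mathcal D_N)+\mathbb E\{\min(\|\mathbf R\|,1)\mid\mathcal D_N\},
$$

set equal to one where $\mathbf V_N$ is undefined or singular, tends to zero in probability. Every sequence of pairs $(n,N)$ tending to infinity has a subsequence along which it tends to zero almost surely. Along that subsequence, Lyapunov's theorem and Slutsky's lemma apply for almost every realization of the data. Since $\Phi$ is continuous, the distribution functions converge uniformly. This proves (4). ∎

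*Proof* (**Theorem 2**) For any matrix $\mathbf A$, the Cauchy–Schwarz inequality gives

$$
N^2\operatorname{tr}(\mathbf A\mathbf V_{Nc}\mathbf A^\top)=\sum_i\frac{\|\mathbf A\hat{\mathbf g}_i\|^2}{\pi_i}\ge\Big(\sum_i\|\mathbf A\hat{\mathbf g}_i\|\Big)^2,
$$

with equality when $\pi_i\propto\|\mathbf A\hat{\mathbf g}_i\|$. Take $\mathbf A=\mathbf M_N^{-1}$ and $\mathbf A=\mathbf I$. ∎

*Proof* (**Remark 1**) Let $K=2$, $d=1$, $N\ge4$ be even, $\pi_i=1/N$ and $x_i=(-1)^i$. Let $y_1=y_2=c_1$ and $y_i=c_0$ for $i>2$. Then $\hat{\boldsymbol\beta}=\mathbf 0$, $\mathbf M_N$ is a constant positive definite matrix, $\mathbf V_N$ is invertible, and both assumptions hold.

If $n/N\to0$, then with probability tending to one neither of the first two observations is drawn. In that case $\ell_s^*$ is strictly concave and symmetric in $(\beta_1,\beta_2)$, so its maximizer has $\beta_1=\beta_2$. With probability tending to one, the standardized error thus lies on a nonrandom line in $\mathbb R^2$, which contradicts (4). ∎

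*Proof* (**Remark 2**) The condition with $k=2$ follows from the one with exponent $2+\delta$, by Jensen's inequality for the values $\|\mathbf x_i\|/(N\pi_i)$ under the probabilities $\pi_i$.

The condition with $k=4$ was used only to bound $\mathbf M^*-\mathbf M_N$. To avoid it, split the $\hat{\mathbf H}_i$ according to whether $\|\mathbf x_i\|\le n^{1/4}$. Use the variance bound in (8) for the small terms and the triangle inequality for the large ones. This gives

$$
\mathbb E(\|\mathbf M^*-\mathbf M_N\|\mid\mathcal D_N)\le Cn^{-1/4}\Big\{\Big(\frac1{N^2}\sum_i\frac{\|\mathbf x_i\|^2}{\pi_i}\Big)^{1/2}+\tau_N\Big\}.
$$

Then $\Delta=O_P(n^{-7/12})=o_P(n^{-1/2})$ in Step 1, and (9) follows as before. For $\pi_i=1/N$ and $\delta=1$, the remaining condition reads $\tau_N=O_P(1)$. ∎

*Proof* (**Remark 3**) Let $\Theta$ be the compact set, and let $\hat{\boldsymbol\beta}$ now maximize $\ell_f$ over $\Theta$. Write $\boldsymbol\beta^\circ-\hat{\boldsymbol\beta}=\rho\mathbf e$ with $\rho\ge0$ and $\|\mathbf e\|=1$, and put $q(t)=\ell_f(\hat{\boldsymbol\beta}+t\mathbf e)$. Since $q(0)\ge q(\rho)$, (10) gives

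$$
-\int_0^\rho t\,q''(t)\,dt=q(\rho)-q(0)-\rho q'(\rho)\le\operatorname{diam}(\Theta)\,\|\mathbf z^\circ\|=o_P(1).
$$

With $\lambda=\lambda_{\min}(\mathbf M_N)$, (5) gives $-q''(t)\ge\max(0,\lambda-C\tau_Nt)$. The left side is therefore at least $(\lambda/4)\min\{\rho,\lambda/(2C\tau_N)\}^2$, and so $\rho=o_P(1)$.

With probability tending to one, $\Theta$ thus contains the ball of radius $n^{-1/3}$ around $\hat{\boldsymbol\beta}$. Then $\hat{\boldsymbol\beta}$ is stationary and is an unrestricted maximizer. Step 1 places the unrestricted maximizers of $\ell_s^*$ in that ball with probability tending to one, so they coincide with the restricted ones. ∎
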